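# How Many Dimensions Does Filtering by Vector Arithmetic Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

If a linear probe can tell which documents pass a filter, can the filter be imposed by adding a vector to the query? We answer this for half-space filters on $N$ documents with a fixed number $D\ge2$ of uniformly random numerical attributes. A probe reads these filters from $D$ coordinates. We allow any encoder that outputs well-separated unit vectors. For every unit query, the top result must pass the filter and score within a small constant of the best document that does. We determine the necessary embedding dimension, with high probability and up to a factor $N^{o(1)}$, for every bound $\Lambda\ge N^5$ on the length of the added vector. With $K=\min\{\log\Lambda,N^{2/(D+1)}\}$, it is $N^{1/2}K^{-1/4}$ for $D=2$, and $N^{(D+1)/(D+3)}K^{-2/(D+3)}$ for $D\ge3$. In particular, $N^{(D-1)/(D+1)-o(1)}$ dimensions are needed even when the length is unrestricted.

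## 1 Introduction

The paper *Filtered Semantic Search via Vector Arithmetic* (henceforth FSS) restricts a search to a filter $f$ by replacing the query $v$ with $v+\lambda\nu_f$, where $\nu_f$ is learned by a linear probe. The method works for brands and colors. FSS reports that it fails for prices, because its probes find no corresponding direction.

This looks like a defect of the encoder with an easy repair: write the numbers into the embedding. Suppose a shopper wants *coffee* costing at most $t$ per kilogram. With price and weight stored as two coordinates, a probe classifies every product correctly, for every $t$. Adding the probe direction, however, also favors the products furthest inside the constraint, and this overrides relevance. The added vector has to push down the rejected documents while treating all accepted documents nearly alike.

We ask what this costs when the encoder may be designed for the purpose. For uniformly random attributes, and the guarantee stated in the abstract, the optimal dimensions are as follows, up to factors $N^{o(1)}$.

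| Attributes | Polynomial weight, $\lambda\le N^C$ with $C\ge5$ | Unrestricted weight |
|---|---|---|
| $D=2$ | $N^{1/2}$ | $N^{1/3}$ |
| $D\ge3$ | $N^{(D+1)/(D+3)}$ | $N^{(D-1)/(D+1)}$ |

Our contributions, in this setting, are:

1. An encoder that trades dimension against $\log\lambda$, roughly the number of bits of dynamic range in the scores.
2. A lower bound for all encoders that matches the entire trade-off up to $N^{o(1)}$.
3. A method for proving rank lower bounds when the entries on one side of a Boolean pattern may be arbitrarily large.

## 2 Background and Related Work

FusedANN (Heidari et al., 2025) transforms document and query vectors to incorporate attributes, and handles ranges with an additional index. Lakshman et al. (2025) analyze search with an additive penalty for violating a filter, taking the penalty as given. We study the cost of realizing such a penalty as an inner product.

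Weller et al. (2025) and Bangachev et al. (2026) study embedding dimension through sign rank and margin. The sign rank of our filters is at most $D+1$. At the other extreme, Quigley (2026) characterizes exact linear readout of predicates by ordinary rank. Our problem lies between these: a penalty must be near zero on accepted documents, but may take any sufficiently large value on rejected ones. This is a rank analogue of one-sided approximate degree (Bun & Thaler, 2013), with arbitrary features in place of monomials.

The closest lower bounds are the discrepancy bounds of Hatami et al. (2020) and Ahmed et al. (2024) for half-planes. They give polynomial rank bounds when all entries are bounded. That implication deteriorates with the largest entry, and is vacuous once entries can reach $\sqrt N$. Bun & Juvekar (2026) show that intersections of two half-spaces can have sign rank exponential in the ambient dimension. This is a related obstacle, since a sum of penalties detects an intersection. Our question concerns growth in $N$ for fixed $D$.

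For upper bounds, low-crossing spanning paths (Chazelle & Welzl, 1989) combined with random projection give $\tilde O(N^{1-1/D})$ dimensions. On random points we improve this exponent for $D\ge4$ at polynomial weight, and for every $D\ge2$ at unrestricted weight.

We borrow several ideas. The construction is inspired by Dudley's (1974) approximation of convex bodies. The lower bound uses finite differences as in geometric discrepancy (Chazelle et al., 1995), and the parabolic induction on scales of Fourier restriction theory. It also uses the orthogonality of recursive residuals (Brown et al., 1975) and the log-determinant potential of online row sampling (Cohen et al., 2016).

## 3 Method

**Problem** Identify the documents with their attributes, a set $P$ of $N$ points in $[0,1]^D$. A filter is a nonempty intersection of $P$ with a half-space. There are $O(N^D)$ filters.

An encoder assigns unit vectors $v_p\in\mathbb R^d$ with $\langle v_p,v_{p'}\rangle\le1/2$ for $p\ne p'$. Some separation is needed, since otherwise all documents could be almost equally relevant to every query. Each filter receives a vector $\lambda\nu_f$ of length at most $\Lambda$, where $\lambda$ may depend on $f$.

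The scheme is *$\varepsilon$-correct* if, for every filter $f$ and unit query $v$, each maximizer $p$ of $\langle v+\lambda\nu_f,v_p\rangle$ satisfies
$$p\in f,\qquad \langle v,v_p\rangle\ge\max_{p'\in f}\langle v,v_{p'}\rangle-\varepsilon .$$
Let $d^*(P,\Lambda)$ be the least dimension of such a scheme.

Throughout, $D$ and $\varepsilon$ are fixed, constants may depend on them, and $N$ is large. Put $m=D-1$ and
$$K=\min\{\log\Lambda,\;N^{2/(D+1)}\},\qquad 
w=\begin{cases}N^{-1/2}K^{-1/4},&D=2,\\ (NK)^{-2/(D+3)},&D\ge3.\end{cases}$$
Then $Kw\le1$ and $w\ge N^{-2/(D+1)}$. The optimal dimension will be about $Nw$.

**Intuition** A single threshold is cheap when weights are large. The function $e^{\kappa(\phi(p)-\psi)}$ is a document feature times a filter coefficient, and for large $\kappa$ it is tiny on one side of the threshold and huge on the other. We cover the rejected half-space by tangent paraboloids from about $w^{-m/2}$ fixed nested families, each of which needs only a threshold. This misses a slab of width $O(w)$, whose $O(Nw)$ documents we correct individually.

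**Algorithm** After permuting and reflecting coordinates, a filter has the form
$$e(p):=y-\langle a,x\rangle-t\le0,\qquad p=(x,y),\quad a\in[-1,1]^m,\quad |t|=O(1).$$
Each of the $2D$ choices of the coordinate $y$ and its orientation gets its own block of features. For centers $c\in\sqrt w\,\mathbb Z^m\cap[-2,3]^m$, define
$$\phi_c(p)=2y-|x-c|^2,\qquad \psi_c(f)=2t+|a|^2+2\langle a,c\rangle,\qquad z_c=\lfloor\phi_c/w\rfloor-\lfloor\psi_c/w\rfloor .$$
Expanding gives
$$\phi_c-\psi_c=2e(p)-|x-a-c|^2.\tag{1}$$
Hence $z_*=\max_cz_c$ is at most $0$ on $f$, and at least $1$ when $e(p)\ge Dw$.

Algorithm 1 builds a penalty $g_f=g^0+g^1$ as an inner product of document features and filter coefficients.

---

**Algorithm 1** Penalty features

1. *If $D\ge3$:* split the range of $\lfloor\phi_c/w\rfloor$ into runs of $J=\lfloor K/(2\log N)\rfloor$ consecutive integers. For a center $c$ and a run with top value $i$, the feature is $N^{\lfloor\phi_c/w\rfloor-i}$ on the run and $0$ elsewhere. Its coefficient is $N^{\min\{i-\lfloor\psi_c/w\rfloor-1,\,J\}}$. These features define $g^0$.

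2. *If $D=2$:* write $\mathbf 1[z_c\ge1]=\langle U_c(p),V_c(f)\rangle$. Here $U_c$ indicates the dyadic intervals containing $\lfloor\phi_c/w\rfloor$, and $V_c$ indicates a partition of the possible values above $\lfloor\psi_c/w\rfloor$ into $O(\log N)$ dyadic intervals. Put $\kappa=c_0Kw$ for a small constant $c_0$, and $M=\lceil C\kappa^{-1/2}\log^5N\rceil$. With independent random sign vectors $\sigma_{c,i}$, set
$$g^0=\sum_c e^{\kappa z_c}\,\frac1M\sum_{i=1}^M\langle\sigma_{c,i},U_c(p)\rangle\langle\sigma_{c,i},V_c(f)\rangle .$$

3. Draw independent uniform $\tau_p\in\{\pm M'^{-1/2}\}^{M'}$, where $M'=\lceil CNw\log N\rceil$. Set $g^1(p)=\langle\tau_p,\sum_{p'\in E_f}\tau_{p'}\rangle$, where $E_f=\{p':0<e(p')<Dw\}$.

---

**Algorithm 2** Embedding

1. Rescale, and pad with one coordinate, so that $g_f(p)=\langle b_f,o_p\rangle$ with every $o_p$ a unit vector.

2. Take unit content vectors $\bar v_p$ with pairwise inner products at most $1/3$. Such vectors exist in dimension $O(\log N)$.

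3. Output $v_p=(\tfrac{\sqrt3}{2}\bar v_p,\tfrac12o_p)$ and $\lambda\nu_f=(0,-8b_f)$.

---

## 4 Theory

**Theorem 1.** *For each $D\ge2$ there is $\varepsilon_D>0$ with the following property. Fix $\varepsilon\in(0,\varepsilon_D]$, and let $P$ consist of $N$ independent uniform points of $[0,1]^D$. With probability $1-o(1)$, simultaneously for all $\Lambda\in[N^5,\infty]$,*
$$Nw\cdot e^{-O(\sqrt{\log N\log\log N})}\;\le\; d^*(P,\Lambda)\;\le\; O(Nw\log^5N).$$

We use only two properties of $P$, both of which hold with probability $1-o(1)$.

- **(P1)** Every parallelepiped in the cube of volume at least $C\log N/N$ meets $P$. This is the net theorem of Haussler & Welzl (1987) for families of bounded VC dimension.
- **(P2)** Every slab of width $W\ge N^{-2/3}$ contains $O(NW)$ points. This follows from Chernoff's bound and a union bound over a polynomial-size covering family of slabs.

### 4.1 The upper bound

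*Proof of the upper bound.* Let $\eta=\varepsilon/16$. We first show that
$$|g^0|\le\eta\ \text{ if }z_*\le0,\qquad g^0\ge1-\eta\ \text{ if }z_*\ge1.\tag{2}$$

For $D\ge3$, center $c$ contributes a positive number that is at most $1/N$ if $z_c\le0$, and at least $1$ otherwise. There are $O(w^{-m/2})=o(N)$ centers, which gives (2). The number of features is $O(w^{-m/2-1}K^{-1}\log N)=O(Nw\log N)$.

For $D=2$, the mean of $g^0$ is $\sum_{c:z_c\ge1}e^{\kappa z_c}$. By (1), $z_c\le z_*+3-|x-a-c|^2/w$, so
$$\sum_ce^{2\kappa z_c}=O(\kappa^{-1/2}e^{2\kappa z_*}).$$
Each random product in Algorithm 1 is $O(\log^2N)$. Hoeffding's inequality and a union bound therefore show that, with high probability, $g^0$ is within $\eta e^{\kappa z_*}$ of its mean for all pairs $(p,f)$. This gives (2). The number of features is $O(w^{-1/2}M)=O(Nw\log^5N)$.

By (P2), $|E_f|=O(Nw)$. Hoeffding's inequality then gives $|g^1-\mathbf 1_{E_f}|\le\eta$ for all pairs, with high probability. Fix a successful outcome. We have $|g_f|\le2\eta$ on $f$ and $g_f\ge1-2\eta$ off $f$.

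Algorithm 2 produces separated unit vectors and adds $-4g_f(p)$ to each score. Query scores lie in $[-1,1]$, so every accepted document outranks every rejected one. Score differences between accepted documents change by at most $16\eta=\varepsilon$.

Finally, there are fewer than $N$ features. Each is at most $\Lambda^{1/4}$ in absolute value, and each coefficient is at most $\Lambda^{1/2}$. Thus $|\lambda\nu_f|\le8N\Lambda^{3/4}\le\Lambda$. ∎

### 4.2 The lower bound

We need three lemmas, proved in the appendices. The first shows that every correct scheme contains a penalty.

**Lemma 2.** *In an $\varepsilon$-correct scheme with $\varepsilon\le1/4$, each filter has a vector $g_f\in\mathbb R^{d+1}$ with $|g_f|\le3\Lambda$ for which $g_f(p):=\langle g_f,(v_p,1)\rangle$ lies in $[0,42\sqrt\varepsilon]$ on $f$ and is at least $1$ off $f$.*

We choose $\varepsilon_D$ so that $42\sqrt{\varepsilon_D}=4^{-m}/2$. Put $q=4m+4$ and $\nabla F(t)=F(t)-F(t-q)$. The second lemma is a standard smoothing estimate for the Radon transform.

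**Lemma 3.** *For any finite family of square-integrable functions $F_z$ from $\mathbb R$ to a Euclidean space, indexed by $z\in\mathbb Z^m$,*
$$\int_{[0,1]^m}\int_{\mathbb R}\Big|\sum_z\nabla^mF_z(t+\langle a,z\rangle)\Big|^2dt\,da\le C\sum_z\|F_z\|_2^2 .$$

The third lemma regresses each block of vectors on the blocks that precede it. It separates a part that is cheap to express from a remainder of small rank.

**Lemma 4.** *Let $Z_i=A_i+Y_i$, $1\le i\le M$, be matrices with the same number of rows, arranged in $J$ ordered layers. Write $l\prec i$ if $l\ne i$ and the layer of $l$ is no later than that of $i$. Put*
$$S_i=I+\sum_{l\prec i}Z_lZ_l^\top,\quad Y=[Y_1\cdots Y_M],\quad r=\operatorname{rank}Y,\quad T=\sum_i\|A_i\|_F^2 .$$
*There are splittings $Z_i=A_i'+Y_i'$ such that, for all $\kappa\ge1$:*

*(a)* $\sum_i\operatorname{rank}Y_i'\le2Jr$;

*(b)* $\sum_i\|S_i^{-1/2}A_i'\|_F^2\le50T+2Mr$;

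*(c)* $\sum_i\big[\operatorname{rank}Y_i'+\log\det(I+\kappa Y_i'^\top S_i^{-1}Y_i')\big]\le C\log(2\kappa(1+T))\,\log\det(I+Y^\top Y)$.

The plan is to measure the jump of the penalty across many small patches of hyperplanes. If $d$ is small, Lemma 4 expresses most measurements through others on the accepted side, where the penalty is bounded. These expressions cancel when summed along a hyperplane, whereas the jumps add up.

*Proof of the lower bound.* There are finitely many filters, so we may assume $\Lambda<\infty$. Let $B=\lceil\exp\sqrt{\log N\log\log N}\rceil$, and write $X\lesssim X'$ for $X\le B^{O(1)}X'$. Let $n=B^k$ be the largest power of $B$ not exceeding $w^{-1/2}/\log N$, and put
$$s=\lfloor(Nw^{(m+2)/2})^{1/m}\rfloor\ge1 .$$
Then $(C\log N)^k\lesssim1$ and $n^{m+2}s^m\le N/\log^3N$.

Rescale the cube to $[0,n]^m\times[-C_0n^2,C_0n^2]$. The constant $C_0$ is large enough that this box contains all cells used below. For an affine function $h$ with slope $a(h)$, let $f_h$ be the filter $\{y\le h(x)-q/2\}$. Affine functions carry Lebesgue measure in $(a(h),h(0))$.

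**Step 1: a tree of patches.** At level $j\in\{0,\dots,k\}$ put $L=L_j=n/B^j$. A node is a triple $Q=(\xi,\alpha,u)$ with $\xi,\alpha\in L\mathbb Z^m\cap[0,n)^m$ and $u\in L^2\mathbb Z$. It represents the following function over the cube $\xi+[0,L)^m$:
$$\pi_Q(x)=u-\tfrac12|\alpha|^2+\langle\alpha,x-\xi\rangle=u-\tfrac12|x-\alpha-\xi|^2+\tfrac12|x-\xi|^2.\tag{3}$$

The parent $Q$ of $Q'=(\xi',\alpha',u')$ is obtained by rounding $\xi',\alpha'$ down to the coarser grid, and choosing $u$ so that $0\le\pi_{Q'}(\xi')-\pi_Q(\xi')<L^2$. We keep the set $\Theta$ of leaves with $|u|\le3Dn^2$, together with their ancestors.

Say that $h$ is *near* $Q$ if
$$|a(h)-\alpha|\le C_1L,\qquad |h(\xi)-\pi_Q(\xi)|\le C_1L^2,\qquad C_1=mq+2m+4 .$$
If $h$ is near a child, these quantities for the parent are at most $(1+\sqrt m)L$ and $(2+2m)L^2$. So nearness passes to ancestors. In particular, there are $O(1)$ roots.

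Split the children of $Q$ into *classes* according to $c=\alpha'+\xi'$ and the residues of $\xi'/L_{j+1}$ and $u'/L_{j+1}^2$ modulo a large constant $C_2$. There are $O(B^m)$ classes. Order each class into layers by increasing $u'$, and define $\prec$ within the class as in Lemma 4.

A layer has at most $B^m$ members. Within a class,
$$u'=\pi_Q(\xi')+\tfrac12|c-\xi'|^2+O(L^2).$$
The displayed function of $\xi'$ has gradient $\alpha+\xi'-c=O(L)$ on the parent's cube. Hence a class has $O(B^2)$ layers.

**Step 2: measurements.** For a leaf $\theta=(\xi,\alpha,u)$, let $H_\theta$ be the set of $h$ with $a(h)\in\alpha+[0,1)^m$ and $h(\xi)-\pi_\theta(\xi)\in[0,1)$. These sets have measure one, and are disjoint for fixed $\xi$. Write $\theta-q$ for $(\xi,\alpha,u-q)$, and let $\nabla$ act on the coordinate $u$.

Put $\gamma=s\lfloor\alpha/s\rfloor$. For $x\in s^{-1}\mathbb Z^m$, choose a point $p_\gamma(x,y)\in P$ in the cell
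$$\{(x',y'):x'\in x+[0,1/s)^m,\ \lfloor y'-\langle\gamma,x'-x\rangle\rfloor=\lfloor y\rfloor\},$$
using one choice per cell. The cell has volume $s^{-m}$, so (P1) applies.

Let $\mu_\theta\in\mathbb R^{d+1}$ be the average of $(v_p,1)$ at $p=p_\gamma(x,h(x))$, over $h\in H_\theta$ and $x\in\xi+s^{-1}\{0,\dots,s-1\}^m$. Put $\zeta_\theta=\nabla^m\mu_\theta$.

The point $p_\gamma(x,h(x))$ is at vertical distance less than $m+1$ from the graph of $h$. Two members of $H_\theta$ differ by less than $m+1$ on the leaf's cube. Thus, for $h\in H_\theta$ and $1\le i\le 2m$,
$$\langle g_{f_h},\mu_\theta\rangle\ge1,\qquad 0\le\langle g_{f_h},\mu_{\theta-iq}\rangle\le4^{-m}/2.\tag{4}$$

Put $\omega_j=L_j^{-2}(1+L_j/s)^{-m}$. We claim that if $l\prec i$ are nodes of level $j$ and $h$ is near $i$, then
$$\sum_{\theta\text{ under }l}\langle g_{f_h},\zeta_\theta\rangle^2\le CL_j^m/\omega_j.\tag{5}$$

Every point $(x,y)$ used in this sum lies over the cube of $l$, within vertical distance $O(L^2)$ of $\pi_l$. By (3),
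$$h(x)-q/2-y\ge u_i-u_l+\tfrac12|x-\xi_i|^2-C_1L|x-\xi_i|-O(L^2).$$
Either $u_i-u_l\ge C_2L^2$, or $u_i=u_l$ and $|\xi_i-\xi_l|\ge C_2L$. For large $C_2$ the right side is positive. So all these points are accepted, and have penalty at most $1$.

Now restrict the sum in (5) to leaves with given $\xi$ and $\gamma$. For $z\in\{0,\dots,s-1\}^m$, set
$$F_z(y)=g_{f_h}\big(p_\gamma(\xi+z/s,\ y+\langle\gamma,z\rangle/s)\big)$$
when these arguments occur in the sum, and set $F_z(y)=0$ otherwise. Then $\|F_z\|_2^2=O(L^2)$. Write the slopes in the sets $H_\theta$ as $\gamma+sa$. Jensen's inequality and Lemma 3 bound the restricted sum by
$$Cs^m\cdot s^{-2m}\sum_z\|F_z\|_2^2=O(L^2).$$
There are $O(L^m(1+L/s)^m)$ pairs $(\xi,\gamma)$, which proves (5).

**Step 3: regression down the tree.** Let $Z_Q$ have columns $\zeta_\theta$, for $\theta$ under $Q$. At a root put $S_Q=(3\Lambda)^{-2}I$. For a child $i$ of a level-$j$ node $Q$, put
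$$S_i=S_Q+\omega_j\sum_{l\prec i}Z_lZ_l^\top .$$

We construct splittings $Z_Q=A_Q+Y_Q$, starting from $A_Q=0$ at the roots. Given the splitting at $Q$, multiply its matrices on the left by $\sqrt{\omega_j}S_Q^{-1/2}$. Apply Lemma 4 to each class of children with $\kappa=1/\omega_j$, and undo the multiplication. Define the following sums over nodes of level $j$:
$$R_j=\sum_Q\operatorname{rank}Y_Q,\qquad T_j=\sum_Q\|S_Q^{-1/2}A_Q\|_F^2,\qquad \Delta_j=R_j+\sum_Q\log\det(I+Y_Q^\top S_Q^{-1}Y_Q).$$
Initially $R_0=O(d)$, $T_0=0$ and $\Delta_0=O(d\log\Lambda)$. Parts (a) and (b) give
$$R_{j+1}\le CB^{m+2}R_j,\qquad T_{j+1}\le50T_j+CB^{2m+2}R_j/\omega_j.\tag{6}$$
Since $R_j\le|\Theta|\le N^{O(1)}$, this implies $T_j\le N^{O(1)}$. Part (c) therefore gives $\Delta_{j+1}\le CB^m(\log N)\Delta_j$.

Iterating, and using $R_j\le\Delta_j$ and $n^2\le N^{2/(D+1)}$, we obtain
$$R_j\lesssim d\,(n/L_j)^m\min\{(n/L_j)^2,K\}.\tag{7}$$

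Call a leaf *good* if $Y_\theta=0$, and *bad* otherwise. At most $R_k$ leaves are bad, and
$$\sum_{\theta\text{ good}}\zeta_\theta^\top S_\theta^{-1}\zeta_\theta\le T_k .$$

**Step 4: cancellation along hyperplanes.** We show that
$$\max\{R_k,T_k\}\gtrsim n^{2m+2}.\tag{8}$$

For $0\le j<k$, let $\mathcal S_j(\theta)$ be the set of leaves under nodes $l\prec i$, where $i$ is the level-$(j+1)$ node on the path to $\theta$. On the common space $\mathbb R^{d+1}\oplus(\mathbb R^\Theta)^k$, define
$$\mathcal M_\theta(b,b_0,\dots,b_{k-1})=\frac b{3\Lambda}+\sum_j\sqrt{\omega_j}\sum_{\theta'\in\mathcal S_j(\theta)}b_{j,\theta'}\zeta_{\theta'} .$$
Then $\mathcal M_\theta\mathcal M_\theta^\top=S_\theta$. Put $\rho_\theta=\mathcal M_\theta^\top S_\theta^{-1}\zeta_\theta$ for good leaves, and $\rho_\theta=0$ otherwise. Thus $\sum_\theta|\rho_\theta|^2\le T_k$.

Let $\Omega$ be the set of $h$ with $a(h)\in[0,n)^m$ and $h(0)\in[0,n^2)$. It has measure $n^{m+2}$. For $h\in\Omega$, define a vector $\hat g_h$ in the common space as follows. Its first block is $g_{f_h}/(3\Lambda)$. Its $(j,\theta')$ entry is $\sqrt{\omega_j}\langle g_{f_h},\zeta_{\theta'}\rangle$ if $\theta'$ lies under some $l\prec i$ with $h$ near the level-$(j+1)$ node $i$. All other entries are zero.

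The function $h$ is near $O((n/L_{j+1})^m)$ nodes of level $j+1$, and each has $O(B^{m+2})$ predecessors. By (5) and $\omega_j\le\omega_{j+1}$,
$$|\hat g_h|^2\lesssim n^m .$$
If $h$ is near $\theta$, then $\mathcal M_\theta\hat g_h=S_\theta g_{f_h}$. For good $\theta$ this gives $\langle\hat g_h,\rho_\theta\rangle=\langle g_{f_h},\zeta_\theta\rangle$.

For $\xi\in\{0,\dots,n-1\}^m$, let $\theta(h,\xi)$ be the leaf over $\xi$ whose set $H_\theta$ contains $h$. Put
$$\Xi(h)=\sum_\xi\nabla^m\rho_{\theta(h,\xi)} .$$
Each summand involves $m+1$ leaves, and $h$ is near all of them. If all are good, the summand's inner product with $\hat g_h$ is $\langle g_{f_h},\nabla^{2m}\mu_\theta\rangle$, which is at least $1/2$ by (4). Otherwise it is at least $-1/2$, because the only average over rejected points has coefficient $0$ or $1$. A bad leaf affects one summand, for a set of $h$ of measure at most $m+1$. Hence
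$$\int_\Omega\langle\hat g_h,\Xi(h)\rangle\,dh\ge\tfrac12n^{2m+2}-(m+1)R_k.\tag{9}$$

For an upper bound, fix the integer part $\alpha$ of the slope. Let $F_\xi(t)=\rho_\theta$, where $\theta=(\xi,\alpha,u)$ is determined by $\pi_\theta(\xi)\le t+\langle\alpha,\xi\rangle<\pi_\theta(\xi)+1$. Then
$$\Xi(h)=\sum_\xi\nabla^mF_\xi\big(h(0)+\langle a(h)-\alpha,\xi\rangle\big),\qquad \|F_\xi\|_2^2=\sum_u|\rho_{(\xi,\alpha,u)}|^2 .$$
Applying Lemma 3 and summing over $\alpha$ gives $\int_\Omega|\Xi|^2\le CT_k$. By Cauchy–Schwarz, the left side of (9) is $\lesssim(n^{2m+2}T_k)^{1/2}$. This proves (8).

**Step 5: conclusion.** By (6), both $R_k$ and $T_k$ are $\lesssim\max_jR_j/\omega_j$. Combining (7) and (8),
$$n^{m+2}\lesssim d\max_{1\le L\le n}\Big(\frac1s+\frac1L\Big)^m\min\{n^2,KL^2\}.$$
The quantity $L^{-m}\min\{n^2,KL^2\}$ is at most $n\sqrt K$ for $m=1$, and at most $K$ for $m\ge2$. Therefore
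$$d\gtrsim\begin{cases}\min\{ns,\ n^2/\sqrt K\},&m=1,\\ \min\{n^ms^m,\ n^{m+2}/K\},&m\ge2.\end{cases}$$
By the definitions of $n$, $s$ and $w$, every term on the right is $\gtrsim Nw$. ∎

## 5 Limitations

Theorem 1 is asymptotic, leaves a subpolynomial gap, and concerns correctness for every query. It does not bound the average recall of a trained model. The lower bound holds for every point set satisfying (P1), and the upper bound for every point set satisfying (P2). We do not determine the optimum for worst-case attributes, for a single attribute, or for large $\varepsilon$.

## A Proof of Lemma 2

Put $\beta(p)=-\langle\lambda\nu_f,v_p\rangle$ and $g_f=2(\beta-\min_f\beta)$. This is an affine function of $v_p$, with coefficient vector of norm at most $3\Lambda$.

If $p'\notin f$, the query $v_{p'}$ returns some $p\in f$. Separation gives $1/2-\beta(p)\ge1-\beta(p')$, so $g_f(p')\ge1$.

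Now take $p,p'\in f$ and $M=\lceil\varepsilon^{-1/2}\rceil\ge2$. Place queries $a_{-1},a_0,\dots,a_M$ along a great circle at equal angles $\vartheta\le\pi/M$, with $a_0=v_p$ and $a_M=v_{p'}$. Let $p_i$ be a result for $a_i$, and put $H_i=\max_{r\in f}\langle a_i,v_r\rangle$. Separation and correctness force $p_0=p$ and $p_M=p'$.

Use the optimality of $p_i$, the identity $a_i=2\cos\vartheta\,a_{i-1}-a_{i-2}$, and correctness at $a_{i-1}$. They give
$$\begin{aligned}\beta(p_i)-\beta(p_{i-1})&\le\langle a_i,v_{p_i}-v_{p_{i-1}}\rangle\\&\le H_i-2\cos\vartheta\,(H_{i-1}-\varepsilon)+H_{i-2}\\&\le H_i-2H_{i-1}+H_{i-2}+\vartheta^2+2\varepsilon .\end{aligned}$$
The second differences telescope, and $|H_i-H_{i-1}|\le\vartheta$. Hence
$$\beta(p')-\beta(p)\le2\vartheta+M\vartheta^2+2M\varepsilon\le17/M+2M\varepsilon\le21\sqrt\varepsilon .\qquad\square$$

## B Proof of Lemma 3

By Plancherel's theorem in $t$, the left side equals
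$$\int_{\mathbb R}|1-e^{-2\pi iq\tau}|^{2m}\int_{[0,1]^m}\Big|\sum_z\hat F_z(\tau)e^{2\pi i\tau\langle a,z\rangle}\Big|^2da\,d\tau .$$
Substitute $\tau a$ for $a$, and cover the resulting cube by $\lceil|\tau|\rceil^m$ unit cubes. Parseval's identity bounds the inner integral by $(1+1/|\tau|)^m\sum_z|\hat F_z(\tau)|^2$. The claim follows because $|1-e^{-2\pi iq\tau}|^2(1+1/|\tau|)$ is bounded. $\square$

## C Proof of Lemma 4

Let $\Sigma_\ell=I+\sum Y_lY_l^\top$, summed over the first $\ell$ layers. For $i$ in layer $\ell$, define
$$\Sigma_{-i}=\Sigma_\ell-Y_iY_i^\top,\qquad G_i=Y_i^\top\Sigma_{-i}^{-1}Y_i,\qquad H_i=Y_i^\top\Sigma_\ell^{-1}Y_i=G_i(I+G_i)^{-1}.$$
Let $\Pi_i$ project onto the eigenspaces of $G_i$ with eigenvalue at most $1$. Set
$$Y_i'=Y_i(I-\Pi_i),\qquad A_i'=A_i+Y_i\Pi_i .$$

**(a)** Each eigenvalue of $G_i$ above $1$ contributes more than $1/2$ to $\operatorname{tr}H_i$. Within a layer,
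$$\sum_i\operatorname{tr}H_i=\operatorname{tr}\big(\Sigma_\ell^{-1}(\Sigma_\ell-\Sigma_{\ell-1})\big)\le r .$$
Summing over layers proves (a).

**(b)** Put $W_i=\Sigma_{-i}^{-1}Y_i\Pi_i$. Define a block matrix $\Gamma$ by $\Gamma_{li}=Y_l^\top W_i$ for $l\prec i$, and by zero otherwise. Then
$$Y_i\Pi_i=W_i+\sum_{l\prec i}Y_l\Gamma_{li},\qquad \|W_i\|_F^2+\sum_l\|\Gamma_{li}\|_F^2=\operatorname{tr}(\Pi_iG_i\Pi_i)\le r .$$
Writing $A=[A_1\cdots A_M]$ and substituting $Y_l=Z_l-A_l$,
$$A_i'=[A(I-\Gamma)]_i+W_i+\sum_{l\prec i}Z_l\Gamma_{li}.$$
The matrix $S_i^{-1/2}[I,(Z_l)_{l\prec i}]$ is a contraction. Therefore
$$\|S_i^{-1/2}A_i'\|_F^2\le2\|[A(I-\Gamma)]_i\|_F^2+2r .$$
It remains to show $\|\Gamma\|\le4$.

Let $H$ have blocks $H_{li}=Y_l^\top\Sigma_\ell^{-1}Y_i$ when $i$ is in layer $\ell$ and $l$ is in a layer at most $\ell$, and zero blocks otherwise. Consider the increasing subspaces
$$\mathcal K_\ell=\{(a,b):a+Yb=0,\ b\text{ is supported on the first }\ell\text{ layers}\}.$$
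If $b$ is supported on layer $\ell$, the orthogonal projection of $(0,b)$ onto $\mathcal K_\ell$ is $(-\Sigma_\ell^{-1}Yb,\,(I-H)b)$. This projection is orthogonal to $\mathcal K_{\ell-1}$, because $(0,b)$ is. The projections from different layers are thus mutually orthogonal, which gives $\|I-H\|\le1$.

Since $\Sigma_{-i}^{-1}Y_i=\Sigma_\ell^{-1}Y_i(I+G_i)$,
$$\Gamma=\big(H-\operatorname{diag}(H_i)\big)\operatorname{diag}\big((I+G_i)\Pi_i\big).$$
The first factor is $(I-\operatorname{diag}(H_i))-(I-H)$, so its norm is at most $2$. The second also has norm at most $2$. This proves (b).

**(c)** From $Y_lY_l^\top\preceq2Z_lZ_l^\top+2A_lA_l^\top$ we obtain $\Sigma_{-i}\preceq2(1+T)S_i$. The $i$-th summand in (c) is therefore at most
$$\sum_{\mu>1}\big[1+\log(1+2\kappa(1+T)\mu)\big]\le C\log(2\kappa(1+T))\,\log\det(I+G_i),$$
where $\mu$ runs over the eigenvalues of $G_i$.

Insert the matrices $Y_iY_i^\top$ one at a time, in layer order, starting from $I$. The matrix present just before inserting block $i$ is at most $\Sigma_{-i}$. So the insertion increases the log-determinant by at least $\log\det(I+G_i)$. The total increase is $\log\det(I+Y^\top Y)$, which proves (c). $\square$
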